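# Sharp Robustness Guarantees for the Causal Energy Prior over Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local-global energy prior (LGE) of Scutari et al. (2026) centres Bayesian structure learning on a prior directed acyclic graph (DAG). Their main theorem guarantees some probability to the true DAG when the prior DAG has $N$ nodes and $m$ errors, but it can lie a factor $N^{\Theta(m)}$ below their upper bound. We strengthen the guarantee and prove a converse. The relevant quantity is the *trek degree* $\tau$ of the prior DAG, the largest number of other nodes with which a node shares an ancestor. For every prior DAG, $m$ errors cause a Structural Intervention Distance of at most $2m\tau$, and this order is attained for $2\le m\le\tau$. In terms of the worst-case distance, we determine the best guarantee of LGE to first order on the log scale, and within a constant factor below an explicit threshold. At the recommended weight and for $m=O(N)$, LGE attains the minimax exponent over all priors if and only if $\tau=o(N)$. This holds for random sparse prior DAGs, where the new guarantee is roughly the square root of the previous one.

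**Keywords:** directed acyclic graphs, energy-based priors, Structural Intervention Distance, minimax robustness, treks.

## 1 Introduction

Informative graphical priors let structure learning start from a network assembled from earlier studies. Heckerman et al. (1995) penalised each arc by which a candidate DAG departs from such a network, and Imoto et al. (2004) expressed biological knowledge as a Gibbs distribution with one energy term per arc. Scutari et al. (2026) added a causal term, the Structural Intervention Distance (SID; Peters and Bühlmann, 2015), to the Structural Hamming Distance (SHD). The result is the LGE prior.

A prior DAG is rarely correct, so it matters how much probability LGE leaves on the true one. Theorem 3.2 of Scutari et al. (2026), which to our knowledge is the best available result, bounds this probability from below. It charges each wrong node pair with up to $2(N-1)$ wrong causal effects, the single-edit bound of Peters and Bühlmann (2015). At the recommended weight, this doubles the number of errors. The accompanying upper bound ignores SID, so it does not reveal whether the doubling is real.

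A second loss comes from the normalising constant, whose known upper and lower bounds differ by a factor of about two on the log scale. When the prior DAG is replaced by the empty graph, that constant counts DAGs by their arcs. This case is understood in great detail, including a phase transition at one arc per node (de Panafieu and Dovgal, 2020; Ralaivaosaona et al., 2020; Dovgal et al., 2020). We need cruder estimates than theirs, but for every $N$ and every prior DAG.

We address both losses. We bound the worst-case SID from both sides for every prior DAG (Section 3.1) and sharpen the bounds on the normalising constant (Section 3.2). From these we obtain a stronger guarantee, its converse, and a characterisation of when LGE is minimax (Section 3.3). Section 2 fixes the notation, Section 4 works out two families of examples, and Section 5 discusses what remains open. The proofs are collected in the Supplementary Material.

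## 2 Background and Notation

Here we define the two divergences and the prior, and state the results we improve.

Let $\mathcal G_0=(V,A_0)$ be a non-empty prior DAG with $N$ nodes and $P=N(N-1)/2$ node pairs. Paths, parents $\Pi_i$, ancestors $\mathrm{An}(i)$ and descendants $\mathrm{De}(i)$ refer to $\mathcal G_0$, and each node is its own ancestor and descendant. For another DAG $\mathcal G=(V,A)$, we write $\Pi_i(\mathcal G)$ for the parents of $i$, and $R(\mathcal G)$ for the ordered pairs of distinct nodes joined by a directed path. We set $R_0=R(\mathcal G_0)$.

$\mathsf{SHD}(\mathcal G,\mathcal G_0)$ is the number of node pairs on which the two DAGs differ, a reversal counting once. The shell $S_m$ is the set of DAGs with $\mathsf{SHD}(\mathcal G,\mathcal G_0)=m$, where $1\le m\le P$.

A path is *open* given a set $B$ if each of its colliders has a descendant in $B$ and none of its other interior nodes is in $B$. For $B\subseteq V\setminus\{i\}$, let $W_i(B)$ be the set of $j\ne i$ for which one of the following holds:

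- $j\in B$ and $j\in\mathrm{De}(i)$;
- $j\notin B$, and $B$ contains a descendant of a node other than $i$ on a directed path from $i$ to $j$;
- $j\notin B$, and some path between $i$ and $j$ that is not directed from $i$ to $j$ is open given $B$.

These are the effects of $i$ that adjusting for $B$ gets wrong (Shpitser et al., 2010; Peters and Bühlmann, 2015), and
$$\mathsf{SID}(\mathcal G,\mathcal G_0)=\sum_{i\in V}|W_i(\Pi_i(\mathcal G))|.$$

LGE has a decay $\beta\ge0$ and a weight, which we take to be $w\in(0,1]$. Its energy is $w\,\mathsf{SHD}/|A_0|+(1-w)\,\mathsf{SID}/(2P)$. Equivalently,
$$\Pr(\mathcal G)=\frac{q^{\mathsf{SHD}(\mathcal G,\mathcal G_0)+\gamma\,\mathsf{SID}(\mathcal G,\mathcal G_0)}}{Z(q)},\qquad q=e^{-\beta w/|A_0|},\qquad \gamma=\frac{(1-w)|A_0|}{2Pw},$$
where $Z(q)$ is the normalising constant.

Let $Z_+(q)=\sum_{\mathcal G\supseteq\mathcal G_0}q^{|A\setminus A_0|}$ be the contribution of the DAGs that contain $\mathcal G_0$, on which SID vanishes. Theorem B.1 of Scutari et al. (2026) and its proof give
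$$(1+q)^{P-|A_0|}\le Z_+(q)\le Z(q)\le(1+2q)^P\le e^{2Pq}.\tag{1}$$
The lower bound adds arcs along one topological order, and the upper bound drops SID and acyclicity.

We study the best guarantee that LGE can give at weight $w$, and the best that any distribution $\pi$ over DAGs can give:
$$Q(m)=\sup_{\beta\ge0}\min_{\mathcal G_T\in S_m}\Pr(\mathcal G_T),\qquad Q^*(m)=\sup_\pi\min_{\mathcal G_T\in S_m}\pi(\mathcal G_T)=\frac1{|S_m|}.$$
Both will be compared with
$$F(x)=\max_{q>0}q^xe^{-2Pq}=\Big(\frac{x}{2eP}\Big)^x,$$
which decreases on $(0,2P]$.

Let $m_w=m+\gamma(N-1)\min\{N,2m\}$. Theorem 3.2 of Scutari et al. (2026) and the proof of their Proposition C.1 give, for $m_w\le2P$ and $m<P-|A_0|$,
$$F(m_w)\le Q(m)\le F(m)\Big(\frac{2P}{P-|A_0|-m}\Big)^m.\tag{2}$$
Their lower bound uses the decay $\beta^*(m)=(|A_0|/w)\log(2P/m_w)$. For $2m\le N$ we have $m_w=\kappa_wm$, where $\kappa_w=1+2\gamma(N-1)$ is their *inflation factor*. Their recommended balance point $w^*$ is the weight at which $\kappa_w=2$.

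## 3 Robustness of the LGE Prior

Define the worst-case SID and the *effective perturbation level*
$$s_m=\max_{\mathcal G\in S_m}\mathsf{SID}(\mathcal G,\mathcal G_0),\qquad \mu=m+\gamma s_m.$$
Then
$$Q(m)=\sup_{0<q\le1}\frac{q^\mu}{Z(q)}.\tag{3}$$
We estimate $s_m$ first (Lemma 3.1), then $Z(q)$ (Lemma 3.2), and then combine the two.

### 3.1 Locating the Worst-Case SID

A *trek* is a path without colliders. Two distinct nodes are joined by a trek exactly when they share an ancestor. Let
$$T(v)=\{u\in V:\mathrm{An}(u)\cap\mathrm{An}(v)\ne\emptyset\},\qquad \tau=\max_{v\in V}|T(v)|-1.$$
We call $\tau$ the *trek degree* of $\mathcal G_0$. It satisfies $1\le\tau\le N-1$ and can be computed with two graph searches per node.

**Lemma 3.1.** *For every non-empty prior DAG $\mathcal G_0$:*

*(a) every DAG $\mathcal G=(V,A)$ satisfies $\mathsf{SID}(\mathcal G,\mathcal G_0)\le\tau\,|A\triangle A_0|$, and hence $s_m\le2m\tau$;*

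*(b) if $2\le m\le P/2$, then $s_m\ge\dfrac{\tau}{72}\min\Big\{m,\dfrac{\tau}{36}\Big\}$.*

*Proof.* See Appendix A. ∎

Part (b) makes no assumption on degrees or sparsity. Thus $s_m$ has order $m\tau$ for $2\le m\le\min\{\tau,P/2\}$, whatever the shape of $\mathcal G_0$. The constant 2 in part (a) is attained for every $\tau$ (Section 4.1).

### 3.2 Bounding the Normalising Constant

The outer bounds in (1) behave like $e^{Pq}$ and $e^{2Pq}$. Which is closer to the truth depends on how easily added arcs close a cycle. Let
$$M=N+|R_0|,\qquad L=\frac{2P}{M}.$$

**Lemma 3.2.** *For every non-empty prior DAG and every $w\in(0,1]$:*

*(a) if $q<1/M$, then $Z(q)\ge Z_+(q)\ge(1-Mq)^2e^{2Pq}$;*

*(b) if $q=c/(N-1)\le1$, then $Z(q)\le11\sqrt N\,c^N\exp\{N(c+1/c)/2\}$.*

*Proof.* See Appendix B. ∎

### 3.3 The Guarantee and Its Converse

Let
$$m_\tau=m+\gamma\min\{2m\tau,\,2P\}.$$
For $\xi\ge1$, let
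$$c(\xi)=\xi-1+\sqrt{1+(\xi-1)^2},\qquad g(\xi)=\int_1^\xi\log\frac{c(u)}{u}\,du.$$
Since $c(u)>u$ for $u>1$ and $c(u)/u\to2$, the function $g$ is positive for $\xi>1$, and $g(\xi)/\xi\to\log2$.

**Theorem 3.3.** *We have $m\le\mu\le m_\tau\le m_w$. Let $x\in[\mu,2P]$; in particular, we may take $x=m_\tau$ whenever $m_\tau\le2P$. Then, for every $\mathcal G_T\in S_m$:*

*(a) at the decay $\beta=(|A_0|/w)\log(2P/x)$,*
$$\Pr(\mathcal G_T)\ge F(x)=\exp\Big[-x\Big\{1+\log\frac{N(N-1)}{x}\Big\}\Big];$$

*(b) if $N\le x\le P$, then at the decay $\beta=(|A_0|/w)\log\{(N-1)/c(x/N)\}$,*
$$\Pr(\mathcal G_T)\ge F(x)\,\frac{e^{Ng(x/N)}}{11\sqrt N}.$$

*Proof.* See Appendix C. ∎

The next theorem shows that little is left to gain.

**Theorem 3.4.** *For every non-empty prior DAG and every $w\in(0,1]$:*

*(a) if $\mu<P-|A_0|$, then*
$$1\le\frac{Q(m)}{F(\mu)}\le\Big(\frac{2P}{P-|A_0|-\mu}\Big)^\mu;$$

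*(b) if $\sqrt\mu+\sqrt2\le\sqrt L$, then*
$$1\le\frac{Q(m)}{F(\mu)}\le\big(1-\sqrt{\mu/L}\big)^{-2};$$

*(c) if $N\to\infty$ with $|A_0|=o(N^2)$, $\mu/N\to\infty$ and $\mu=o(N^2)$, then $Q(m)=F(\mu)\,2^{\mu(1+o(1))}$;*

*(d) if $\sqrt m+\sqrt2\le\sqrt L$ and $y=\sqrt{m/L}$, then*
$$Q^*(m)\le e^{(1+y)/(1-y)}\sqrt m\,F(m).$$

*Proof.* See Appendix C. ∎

These results improve on (2) in three ways.

- *The inflation is scaled down by $\tau/(N-1)$.* We have $m_\tau/m\le1+(\kappa_w-1)\tau/(N-1)$. Theorem 3.3(a) with $x=m_\tau$ is never weaker than (2). It is strictly stronger whenever $w<1$, $2m\le N$ and $\tau<N-1$.
- *A second gain holds for every prior DAG, even at $w=1$.* Once $x\ge(1+\varepsilon)N$, Theorem 3.3(b) multiplies the guarantee by a factor exponential in $N$. The factor becomes $2^{x(1+o(1))}$ as $x/N\to\infty$, which is optimal by Theorem 3.4(c).
- *The bounds meet.* For $|A_0|\le P/2$ and $\mu=o(N^2)$, Theorem 3.4(a) gives $\log Q(m)\sim\log F(\mu)$. For $\mu=o(L)$, part (b) gives $Q(m)\sim F(\mu)$ itself. The threshold $L$ cannot be raised by a constant factor in general: $L\sim N$ if $|R_0|=o(N)$, and Theorem 3.3(b) takes over at $N$.

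We can now say exactly when the causal term of LGE costs robustness.

**Corollary 3.5.** *Let $N\to\infty$ with $|A_0|\le P/2$ and $2\le m=O(N)$. Let $\kappa_w$ stay in a compact subset of $(1,\infty)$, as it does at $w=w^*$. Then*
$$\frac{\log Q(m)}{\log Q^*(m)}=\frac{\mu}{m}+o(1),$$
*and this ratio tends to 1 if and only if $\tau=o(N)$. In that case, the decay of Theorem 3.3(a) with $x=m_\tau$ attains the minimax exponent.*

*Proof.* See Appendix C. ∎

In the same setting, the lower bound in (2) gives the ratio $m_w/m+o(1)$, which stays bounded away from 1.

## 4 Examples

The first family shows that $m_\tau$ cannot be lowered using only $\tau$. The second shows the size of the improvement on a standard model of sparse DAGs.

### 4.1 Prior DAGs That Attain the Bound

We take copies of the graph that Peters and Bühlmann (2015) use to contrast SHD and SID. A block has an arc $a\to b$ and $\tau-1$ further nodes, each a child of both $a$ and $b$. Let $\mathcal G_0$ consist of $\lfloor N/(\tau+1)\rfloor$ disjoint blocks and some isolated nodes.

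Reversing $a\to b$ makes all $\tau$ effects of $a$ within its block wrong, and likewise for $b$. Hence $s_m=2m\tau$ and $\mu=m_\tau$ for $m\le N/(\tau+1)$. Moreover $|R_0|=|A_0|<2N$, so $L>(N-1)/3$. If also $m_\tau\le N/4$ and $N$ is large, Theorem 3.4(b) shows that no decay improves on $F(m_\tau)$ by more than an absolute constant.

### 4.2 Random Sparse Prior DAGs

Fix $d>0$, order the nodes, and include each forward arc independently with probability $d/N$ (Barak and Erdős, 1984).

**Proposition 4.1.** *Let $D=e^{d+2}\lceil\log N\rceil$. With probability at least $1-2/N$, we have $\tau<D^2$ and $L\ge(N-1)/D$.*

*Proof.* See Appendix C. ∎

Take $w=w^*$ and work on this event. By Corollary 3.5, LGE attains the minimax exponent throughout $2\le m=O(N)$.

If $m=o(N/\log^3N)$, more is true. Then $m_\tau=o(L)$, and
$$0\le\log\frac{F(m)}{F(m_\tau)}\le(m_\tau-m)\log\frac{2P}{m}\le\frac{mD^2}{N-1}\log(2P)\to0.$$
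Therefore
$$Q(m)\sim F(m),\qquad\text{whereas (2) guarantees only}\qquad F(2m)=4^mF(m)^2.$$
By Theorem 3.4(d), no prior of any form beats LGE by more than a factor $O(\sqrt m)$.

The change of decay also matters. At $\beta^*(m)$ we have $q=m/P$, and Lemma 3.2(a) gives $\Pr(\mathcal G_T)\le q^m/Z(q)\le(1+o(1))(2/e)^mF(m)$ for every $\mathcal G_T\in S_m$. The earlier decay thus loses a factor exponential in $m$.

## 5 Discussion and Conclusions

The cost of the causal term in LGE is governed by the trek degree of the prior DAG. For a given number of suspected errors $m$, our results suggest the following calibration:

1. compute $\tau$ and $m_\tau$ from $\mathcal G_0$;
2. use Theorem 3.3 with $x=m_\tau$, choosing whichever of its two decays gives the larger bound.

Some questions remain. When $\tau=N-1$ and $m_w\le N$, this rule returns the guarantee of Scutari et al. (2026). Corollary 3.5 shows that some inflation is then unavoidable, but we have not found its exact constant, and the constants in Lemma 3.1(b) are not optimised. For $m>\tau$, the trek degree alone does not determine the order of $s_m$: a single block of Section 4.1 has $s_m\le\tau(\tau+1)$, while many blocks give $2m\tau$. Between the regimes of Theorem 3.4(b) and (c), we determine $Q(m)$ for sparse prior DAGs only within a factor $(2+o(1))^\mu$. Finally, our statements concern prior probabilities, and we have not tested the new decays in simulations.

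## References

Barak, A. B. and Erdős, P. (1984). On the maximal number of strongly independent vertices in a random acyclic directed graph. *SIAM Journal on Algebraic and Discrete Methods*, 5, 508–514.

de Panafieu, É. and Dovgal, S. (2020). Counting directed acyclic and elementary digraphs. *Séminaire Lotharingien de Combinatoire*, 84B, Article 2.

Dovgal, S., de Panafieu, É., Ralaivaosaona, D., Rasendrahasina, V. and Wagner, S. (2020). The birth of the strong components. arXiv:2009.12127.

Flajolet, P. and Sedgewick, R. (2009). *Analytic Combinatorics*. Cambridge University Press.

Heckerman, D., Geiger, D. and Chickering, D. M. (1995). Learning Bayesian networks: the combination of knowledge and statistical data. *Machine Learning*, 20, 197–243.

Imoto, S., Higuchi, T., Goto, T., Tashiro, K., Kuhara, S. and Miyano, S. (2004). Combining microarrays and biological knowledge for estimating gene networks via Bayesian networks. *Journal of Bioinformatics and Computational Biology*, 2, 77–98.

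Peters, J. and Bühlmann, P. (2015). Structural intervention distance for evaluating causal graphs. *Neural Computation*, 27, 771–799.

Ralaivaosaona, D., Rasendrahasina, V. and Wagner, S. (2020). On the probability that a random digraph is acyclic. *AofA 2020*, LIPIcs 159, 25:1–25:18.

Scutari, M., Sato, N., Kawano, S., Yamaguchi, R. and Imoto, S. (2026). A causal energy prior for learning directed acyclic graphs. arXiv:2611.33225.

Shpitser, I., VanderWeele, T. and Robins, J. M. (2010). On the validity of covariate adjustment for estimating causal effects. *UAI 2010*, 527–536.

Stanley, R. P. (1973). Acyclic orientations of graphs. *Discrete Mathematics*, 5, 171–178.

---

# Supplementary Material

## A The Worst-Case SID

### A.1 The Upper Bound

*Proof of Lemma 3.1(a).* Fix $i$, and let $B=\Pi_i(\mathcal G)$ and $B^+=B\setminus\Pi_i$. We claim that
$$W_i(B)\subseteq\big(T(i)\setminus\{i\}\big)\cup\bigcup_{z\in B^+}\big(T(z)\setminus\{z\}\big).\tag{4}$$

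Let $j\in W_i(B)$. If $j\in\mathrm{De}(i)$, then $j\in T(i)$. Otherwise $j\notin B$, and there is an open path between $i$ and $j$. If that path has no collider, then $j\in T(i)$. If it has one, the collider nearest to $j$ shares an ancestor with $j$ and is an ancestor of some $z\in B$. So $j\in T(z)\setminus\{z\}$. Since $T(z)\subseteq T(i)$ for $z\in\Pi_i$, this proves (4).

We now show that $|W_i(B)|\le\tau|B\triangle\Pi_i|$, in three cases.

- Suppose $B\not\supseteq\Pi_i$. Then (4) gives $|W_i(B)|\le\tau(1+|B^+|)\le\tau|B\triangle\Pi_i|$.
- Suppose $B\supseteq\Pi_i$ and $B$ contains a descendant $z$ of $i$. Then $z\in B^+$ and $T(i)\subseteq T(z)$. The terms of (4) for $i$ and $z$ contribute only elements of $T(z)\setminus\{i\}$, a set of size at most $\tau$. Hence $|W_i(B)|\le\tau|B^+|$.
- Suppose $B\supseteq\Pi_i$ and $B$ contains no descendant of $i$. The first two conditions defining $W_i(B)$ cannot hold. For the third, let $j\notin B$. A path to $j$ that starts with an arc into $i$ is blocked at a parent. A non-directed path that starts with an arc out of $i$ is blocked at its first collider, which is a descendant of $i$. Hence $W_i(B)=\emptyset$.

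Summing over $i$ gives $\mathsf{SID}\le\tau|A\triangle A_0|\le2\tau\,\mathsf{SHD}$. ∎

### A.2 The Lower Bound

We use the standard reduction from walks to paths. On a walk, being a collider is a property of each visit to a node.

**Lemma A.1.** *Let $i\ne j$ and $i,j\notin B$. Suppose a walk from $i$ to $j$ has all its colliders in $B$ and all its other interior nodes outside $B$. If $j\notin\mathrm{De}(i)$, or if the walk uses no arc out of $i$, then $j\in W_i(B)$.*

*Proof.* Trim the walk so that $i$ and $j$ occur only as its endpoints. We shorten it while preserving two properties: colliders have a descendant in $B$, and non-colliders are outside $B$.

If a node $u$ is visited twice, remove the part between the two visits. If $u$ becomes a non-collider, it was one at one of those visits, so $u\notin B$. If $u$ becomes a collider, then, because the removed part is not a directed cycle, either the first visit was a collider or the walk left it along a directed path ending at a collider. In both cases $u$ has a descendant in $B$.

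We end with an open path made of arcs of the original walk. Under either hypothesis it is not directed from $i$ to $j$. ∎

*Proof of Lemma 3.1(b).* Let $t=\tau+1$ and $\delta=\max_u|\mathrm{De}(u)|\ge2$. For each $k\le\lceil t/36\rceil$, we construct a set $I$ of $k$ nodes and a DAG $\mathcal G$ that agrees with $\mathcal G_0$ on all pairs inside $V\setminus I$. Writing $\Sigma=\sum_{i\in I}|W_i(\Pi_i(\mathcal G))|$, we obtain
$$\begin{aligned}&\mathsf{SHD}\le k\ \text{ and }\ \Sigma\ge kt/72&&\text{in Case 1,}\\&\mathsf{SHD}\le2k\ \text{ and }\ \Sigma\ge kt/12&&\text{in Cases 2 to 4.}\end{aligned}\tag{5}$$
The case depends only on $\mathcal G_0$. Fix a topological order of $\mathcal G_0$, and let $\Delta$ be its largest out-degree.

**Case 1: $\delta\ge t/12$.** We find at least $\delta/3$ candidate nodes, each with one incoming arc to delete, for which the average number of wrong effects is at least $\delta/6$. Deletions preserve acyclicity, so the best $k$ candidates give (5).

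If $\Delta>\delta/3$, take a node $u$ with $\Delta$ children. For each child $i$, let $B_i=\Pi_i\setminus\{u\}$. Then $W_i(B_i)$ contains $u$. It also contains every later child $j$ of $u$, through $i\leftarrow u\to j$. The average of $|W_i(B_i)|$ is therefore at least $(\Delta+1)/2>\delta/6$.

If $\Delta\le\delta/3$, take $u$ with $|\mathrm{De}(u)|=\delta$. For $i\in\mathrm{De}(u)\setminus\{u\}$, let $f(i)$ be the earliest parent of $i$ in $\mathrm{De}(u)$, and let $B_i=\Pi_i\setminus\{f(i)\}$. Iterating $f$ leads to $u$.

Consider two non-adjacent nodes of $\mathrm{De}(u)$. Name them $i,j$ so that either $j=u$, or both differ from $u$ and $f(j)$ is not later than $f(i)$. Following $f$ gives the walk
$$i\leftarrow f(i)\leftarrow\cdots\leftarrow u\to\cdots\to f(j)\to j,$$
which stops at $u$ if $j=u$. Its interior nodes are in $\mathrm{De}(u)$ and are not later than $f(i)$, so they avoid $B_i\cup\{i\}$. By Lemma A.1, $j\in W_i(B_i)$.

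There are at most $(\delta-1)\Delta$ arcs inside $\mathrm{De}(u)$. Hence the $\delta-1$ candidates have in total at least $\binom\delta2-(\delta-1)\Delta$ wrong effects. The average is at least $\delta/2-\Delta\ge\delta/6$.

From now on $\delta<t/12$, so $t>24$. For a node $p$, let $U(p)=T(p)\setminus(\mathrm{An}(p)\cup\mathrm{De}(p))$.

**Case 2: $|U(p)|\ge t/6$ for some $p$.** For $i\in U(p)$, take a shortest trek from $i$ to $p$. It has arrowheads at both ends, because $i$ is neither an ancestor nor a descendant of $p$. Let $u_i\to i$ be its first arc. By minimality, it contains no other parent of $i$. Set
$$B_i=(\Pi_i\setminus\{u_i\})\cup\{p\}.$$
This takes two edits. Making them for any set of nodes in $U(p)$ preserves acyclicity, because all new arcs go from $p$ to non-ancestors of $p$.

For each $j\in U(p)$, fix $a_j\in\mathrm{An}(j)\cap\mathrm{An}(p)$. Let $i\in U(p)\setminus\mathrm{De}(a_j)$, and extend the trek from $i$ to $p$ by
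$$p\leftarrow\cdots\leftarrow a_j\to\cdots\to j.$$
The nodes of the extension are descendants of $a_j$, so none is $i$ or a parent of $i$. The extension does not return to $p$, because $j\notin\mathrm{De}(p)$. The only collider is $p$, and no arc out of $i$ is used. By Lemma A.1, $j\in W_i(B_i)$.

Each $j$ is thus counted for all but at most $\delta$ choices of $i$. The average of $|W_i(B_i)|$ over $U(p)$ is at least $|U(p)|-\delta>t/12$, and the best $k$ nodes give (5).

In the remaining cases $|U(u)|<t/6$ for all $u$, so
$$|T(u)\setminus\mathrm{An}(u)|<t/4\quad\text{for all }u.\tag{6}$$
Take $v$ with $|T(v)|=t$. By (6), $|\mathrm{An}(v)|>3t/4$. Choose $p\in\mathrm{An}(v)$ with $|\mathrm{An}(p)|\ge t/6$ such that every proper ancestor $i$ of $p$ has $|\mathrm{An}(i)|<t/6$.

**Case 3: $|\mathrm{An}(p)|\ge t/3$.** Let $I$ be the last $k$ proper ancestors of $p$. For $i\in I$, insert $p\to i$, removing $i\to p$ if present. The result is acyclic, as shown by the order
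$$\mathrm{An}(p)\setminus(I\cup\{p\}),\quad p,\quad I,\quad V\setminus\mathrm{An}(p).$$
The new parent set of $i$ is $B_i=\Pi_i\cup\{p\}$.

Let $j\in\mathrm{An}(p)\setminus(\mathrm{An}(i)\cup\mathrm{De}(i))$. The walk $i\to\cdots\to p\leftarrow\cdots\leftarrow j$ consists of descendants of $i$ or of $j$, so it avoids $\Pi_i$. By Lemma A.1, $j\in W_i(B_i)$. There are more than $t/3-t/6-t/12=t/12$ such $j$, which gives (5).

**Case 4: $|\mathrm{An}(p)|<t/3$.** By (6), $|T(p)|<7t/12$. Hence $Y=\mathrm{An}(v)\setminus T(p)$ has more than $t/6$ nodes. The set $T(p)$ is closed under taking descendants, so no node of $Y$ has a parent in $T(p)$.

List $\mathrm{An}(v)\cap T(p)$ in a topological order $z_1,\dots,z_r$ that begins with the nodes of $\mathrm{An}(p)$. The list contains $v$, so every $i\in Y$ has a descendant in it. Let $z(i)$ be the first such descendant, and let $Y_l=\{i\in Y:z(i)=z_l\}$. We have $z(i)\notin\mathrm{An}(p)$, since $i\notin T(p)$.

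With each $Y_l$ and the last block ordered topologically,
$$Y_1,\ z_1,\ Y_2,\ z_2,\ \dots,\ Y_r,\ z_r,\ V\setminus\mathrm{An}(v)$$
is a topological order of $\mathcal G_0$. Indeed, an arc $i\to i'$ within $Y$ forces $z(i)$ to be no later than $z(i')$, and an arc $i\to z_l$ with $i\in Y$ forces $z(i)$ to be no later than $z_l$. In this order $p$ precedes all of $Y$.

Choose $I\subseteq Y$ of size $k$ that meets each $Y_l$ in a final segment, and move each $z_l$ just in front of $I\cap Y_l$. The only arcs that now point backwards have the form $i\to z(i)$ with $i\in I$. For each $i\in I$, make the following edits:

- insert $z(i)\to i$, removing $i\to z(i)$ if present;
- if $z(i)\notin\mathrm{De}(p)$, also insert $p\to i$.

All arcs point forwards in the new order, so the result is a DAG. It has at most $2k$ edits.

Fix $i\in I$, write $z=z(i)$, and let $j\in\mathrm{An}(p)\setminus\{p\}$. Then $j\notin\mathrm{De}(i)$, and $j$ is not in the new parent set $B_i$.

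If $z\in\mathrm{De}(p)$, then $B_i=\Pi_i\cup\{z\}$, and we use the walk $i\to\cdots\to z\leftarrow\cdots\leftarrow j$. Otherwise $B_i=\Pi_i\cup\{z,p\}$. We then pick $a\in\mathrm{An}(z)\cap\mathrm{An}(p)$, which differs from both $z$ and $p$, and use
$$i\to\cdots\to z\leftarrow\cdots\leftarrow a\to\cdots\to p\leftarrow\cdots\leftarrow j.$$
In both walks every node lies in $\mathrm{De}(i)\cup T(p)$, so none is in $\Pi_i$. In the second walk, $p$ does not occur on the first two segments, because $z\notin\mathrm{De}(p)$. Likewise $z$ does not occur on the last two, because $z\notin\mathrm{An}(p)$. Lemma A.1 gives $j\in W_i(B_i)$. Hence $|W_i(B_i)|\ge t/6-1\ge t/12$, which gives (5).

**Reaching distance exactly $m$.** Take $k=\min\{m,\lceil t/36\rceil\}$ in Case 1, and $k=\min\{\lfloor m/2\rfloor,\lceil t/36\rceil\}$ otherwise. Since $\lfloor m/2\rfloor\ge m/3$, (5) gives $\mathsf{SHD}\le m$ and $\Sigma\ge(t/72)\min\{m,t/36\}$.

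The assumption $2\le m\le P/2$ forces $N\ge4$. With $k\le\lceil N/36\rceil$, this implies $\binom{N-k}2\ge P/2\ge m$. We can therefore edit further pairs inside $V\setminus I$ until the distance is $m$. For each such pair, delete its arc if it has one, and otherwise add the arc that follows a fixed topological order of $\mathcal G$. This preserves acyclicity and the parent sets of $I$, so $s_m\ge\Sigma$. ∎

## B The Normalising Constant

### B.1 The Lower Bound

Let $n_+(\mathcal G)$ be the number of arcs that can be added to $\mathcal G$ without creating a cycle. An arc $(i,j)$ can be added unless $(i,j)\in A$ or $(j,i)\in R(\mathcal G)$. Hence $n_+(\mathcal G)\ge2P-2|R(\mathcal G)|$.

Let $\mathcal U_k$ be the set of DAGs $\mathcal G\supseteq\mathcal G_0$ with $k$ extra arcs, and let $b_k=|\mathcal U_k|$. Double counting gives
$$(k+1)\,b_{k+1}=\sum_{\mathcal G\in\mathcal U_k}n_+(\mathcal G).\tag{7}$$

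**Lemma B.1.** *Let $q<1/M$. Let $\mathcal G\supseteq\mathcal G_0$ be a random DAG that contains any given set $S$ of arcs outside $A_0$ with probability at most $q^{|S|}$. Then*
$$\mathbb E\,n_+(\mathcal G)\ge2P-\frac{2M}{1-Mq}.$$

*Proof.* A directed path of $\mathcal G$ with $l$ extra arcs is cut by them into $l+1$ directed paths of $\mathcal G_0$, possibly of length zero. Each piece has one of $M$ possible pairs of endpoints. These $l+1$ pairs determine the endpoints of the whole path and its $l$ distinct extra arcs. A union bound gives $\mathbb E|R(\mathcal G)|\le\sum_{l\ge0}M^{l+1}q^l=M/(1-Mq)$. ∎

*Proof of Lemma 3.2(a).* Draw $\mathcal G\supseteq\mathcal G_0$ with probability $q^{|A\setminus A_0|}/Z_+(q)$. Removing $S$ maps the DAGs that contain $S$ injectively to DAGs that still contain $\mathcal G_0$, and it divides their weight by $q^{|S|}$. So Lemma B.1 applies. By (7),
$$(\log Z_+)'(q)=\mathbb E\,n_+(\mathcal G)\ge2P-\frac{2M}{1-Mq}.\tag{8}$$
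Integrating from $0$, where $Z_+=1$, gives $\log Z_+(q)\ge2Pq+2\log(1-Mq)$. ∎

### B.2 The Upper Bound

*Proof of Lemma 3.2(b).* Dropping SID gives $Z(q)\le\sum_{\mathcal G}q^{\mathsf{SHD}(\mathcal G,\mathcal G_0)}$. We first show that this sum does not decrease when an arc is removed from $\mathcal G_0$.

Fix the states of all other node pairs. Let $\chi_+,\chi_0,\chi_-$ indicate acyclicity when the arc is present, absent or reversed. Removing the arc from $\mathcal G_0$ changes the factor $\chi_++q\chi_0+q\chi_-$ into $q\chi_++\chi_0+q\chi_-$. The change is $(1-q)(\chi_0-\chi_+)\ge0$. Removing all the arcs yields $Z(q)\le\sum_{\mathcal G}q^{|A|}$.

Now group DAGs by their skeleton $H$. The number of acyclic orientations of $H$ is the value of its Tutte polynomial at $(2,0)$ (Stanley, 1973). The value at $(2,1)$ counts the forests contained in $H$, and it is at least as large because the coefficients are non-negative. Summing over forests $\Phi$ on $V$, with $|\Phi|$ edges,
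$$Z(q)\le\sum_\Phi q^{|\Phi|}(1+q)^{P-|\Phi|}\le e^{Pq}\sum_\Phi q^{|\Phi|}.$$
By Cayley's formula,
$$\sum_\Phi q^{|\Phi|}=N!\,[\zeta^N]\exp\Big(\sum_{k\ge1}k^{k-2}q^{k-1}\frac{\zeta^k}{k!}\Big).$$
We bound the coefficient by evaluating the series at $\zeta=1/(eq)$. We use the classical identity $\sum_{k\ge1}k^{k-2}e^{-k}/k!=1/2$ (Flajolet and Sedgewick, 2009), together with $N!\le e\sqrt N(N/e)^N$. This gives
$$\sum_\Phi q^{|\Phi|}\le N!\,(eq)^Ne^{1/(2q)}\le e\sqrt N\,(Nq)^Ne^{1/(2q)}.$$
For $q=c/(N-1)$ we have $Pq=Nc/2$, $1/(2q)\le N/(2c)$ and $(Nq)^N\le4c^N$. The claim follows since $4e<11$. ∎

## C Proofs from Sections 3.3 and 4

*Proof of Theorem 3.3.* Lemma 3.1(a) and the trivial bound $s_m\le2P$ give $\mu\le m_\tau$. The inequality $\tau\le N-1$ gives $m_\tau\le m_w$. For $q\le1$ and $x\ge\mu$, every $\mathcal G_T\in S_m$ has $\Pr(\mathcal G_T)\ge q^x/Z(q)$.

For (a), the decay corresponds to $q=x/(2P)$, and (1) gives $q^x/Z(q)\ge q^xe^{-2Pq}=F(x)$. This optimisation is that of Scutari et al. (2026).

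For (b), let $\xi=x/N\in[1,(N-1)/2]$ and $c=c(\xi)$. Then $c\le2\xi-1<N-1$, so $q=c/(N-1)<1$. Also $(c+1/c)/2=\sqrt{1+(\xi-1)^2}$ and $F(x)=[\xi/\{e(N-1)\}]^{N\xi}$. Lemma 3.2(b) gives
$$\frac1N\log\frac{11\sqrt N\,q^x}{Z(q)F(x)}\ge(\xi-1)\log c(\xi)-\sqrt{1+(\xi-1)^2}-\xi\log\xi+\xi.$$
The right-hand side vanishes at $\xi=1$. Since $\log c(\xi)=\operatorname{arsinh}(\xi-1)$, its derivative is $\log\{c(\xi)/\xi\}$. It therefore equals $g(\xi)$. ∎

*Proof of Theorem 3.4.* The lower bounds in (a) and (b) are Theorem 3.3(a) with $x=\mu$.

(a) We follow the proof of Proposition C.1 of Scutari et al. (2026), with $\mu$ in place of $m$. Let $P'=P-|A_0|$. By (1) and (3), $Q(m)\le\max_{q>0}q^\mu(1+q)^{-P'}$. The maximum is attained at $q=\mu/(P'-\mu)$ and equals
$$\Big(\frac\mu{P'-\mu}\Big)^\mu\Big(1-\frac\mu{P'}\Big)^{P'}\le\Big(\frac\mu{P'-\mu}\Big)^\mu e^{-\mu}=F(\mu)\Big(\frac{2P}{P'-\mu}\Big)^\mu.$$

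(b) Let $y=\sqrt{\mu/L}$, $q_1=y/M$ and $K=2P-2M/(1-y)$. The hypothesis says that $L(1-y)^2\ge2$, which is equivalent to $K\ge2Py$. By (8),
$$q_1(\log Z_+)'(q_1)\ge q_1K\ge y^2L=\mu.$$
The function $q(\log Z_+)'(q)$ is non-decreasing, since its derivative in $\log q$ is the variance of the number of extra arcs. Hence $q^\mu/Z_+(q)$ is non-increasing for $q\ge q_1$. For $q\le q_1$, Lemma 3.2(a) gives
$$\frac{q^\mu}{Z_+(q)}\le\frac{q^\mu e^{-2Pq}}{(1-y)^2}\le\frac{F(\mu)}{(1-y)^2}.$$
The claim follows from (3) and $Z\ge Z_+$.

(c) Part (a) gives $Q(m)\le F(\mu)(2+o(1))^\mu$. Theorem 3.3(b) with $x=\mu$ gives the matching lower bound, because $g(\xi)/\xi\to\log2$ and $\log N=o(\mu)$.

(d) Define $q_1$ and $K$ as in (b), now with $y=\sqrt{m/L}$. Then $K\ge2Py$ and $m/K\le q_1$. We show by induction that $b_k\ge Kb_{k-1}/k$ for $1\le k\le m$.

Suppose this holds up to some $k$ with $0\le k<m$. Then $b_{l-1}/b_l\le q_1$ for $1\le l\le k$. A uniform element of $\mathcal U_k$ therefore contains a given set $S$ of at most $k$ extra arcs with probability at most $b_{k-|S|}/b_k\le q_1^{|S|}$, and it contains no larger set. Lemma B.1 and (7) give $(k+1)b_{k+1}\ge Kb_k$, which completes the induction.

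Hence $|S_m|\ge b_m\ge K^m/m!$. Moreover,
$$\Big(\frac{2P}K\Big)^m\le\exp\Big\{\frac{m(2P-K)}{K}\Big\}\le\exp\Big\{\frac{2m}{Ly(1-y)}\Big\}=e^{2y/(1-y)}.$$
Using $m!\le e\sqrt m(m/e)^m$, we obtain $Q^*(m)\le e^{1+2y/(1-y)}\sqrt m\,F(m)$, as claimed. ∎

*Proof of Corollary 3.5.* We have $m\le\mu\le\kappa_wm=O(N)$. Theorem 3.4(a) gives
$$\log Q(m)=-\mu\{\log(2P/m)+O(1)\}.$$
Taking $w=1$ in Theorem 3.3(a) shows that $Q^*(m)\ge F(m)$. Adding arcs along one topological order shows that $|S_m|\ge\binom{P-|A_0|}m\ge\{P/(2m)\}^m$. Hence
$$\log Q^*(m)=-m\{\log(2P/m)+O(1)\}.$$
Since $\log(2P/m)\to\infty$, the ratio of the two logarithms is $\mu/m+o(1)$.

As $\gamma=(\kappa_w-1)/\{2(N-1)\}$, Lemma 3.1 gives, for large $N$,
$$\frac{\kappa_w-1}{144}\,\frac{\tau}{N-1}\min\Big\{1,\frac{\tau}{36m}\Big\}\le\frac\mu m-1\le\frac{m_\tau}m-1\le(\kappa_w-1)\frac\tau{N-1}.$$
If $\tau=o(N)$, the right-hand side tends to 0. Then $\mu/m\to1$ and $\log F(m_\tau)\sim\log Q^*(m)$. If instead $\tau\ge\varepsilon N$ along a subsequence, the left-hand side stays bounded away from 0 along it, because $m=O(N)$. ∎

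*Proof of Proposition 4.1.* Fix a node and reveal the later nodes in order. Let $X$ count the descendants found so far. It starts at 1, and at each of at most $N$ steps it increases by one with conditional probability at most $Xd/N$.

Such an increase multiplies $X(X+1)\cdots(X+r-1)$ by $1+r/X$. The expectation of this product therefore grows by a factor of at most $1+rd/N$ per step. At the end, $\mathbb EX^r\le r!\,e^{rd}\le(re^d)^r$.

With $r=\lceil\log N\rceil$, Markov's inequality gives $\Pr(X>D)\le e^{-2r}\le N^{-2}$. The same bound holds for ancestors by symmetry. So, with probability at least $1-2/N$, all $2N$ ancestor and descendant sets have at most $D$ nodes. On that event $|T(v)|\le D^2$ for every $v$, and $M=\sum_v|\mathrm{De}(v)|\le ND$. ∎
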